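# Near-Optimal Reusable Rounding for Dithered Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A rounded activation row is normally shared by many weight blocks, and choices that cancel error in one block can add error in another. We determine, within an absolute constant, how much of the round-to-nearest error one up/down rounding can remove from all blocks at once. The offsets are uniform, as they are for every unclipped input under subtractive dither.

For one block, the best expected saving lies between $4\Gamma/27$ and $\Gamma$, where $\Gamma$ is the expected value of a box-constrained convex program. A rule that solves one such program per row attains the lower bound. The same constant holds for any number of blocks, with no assumption on rank, conditioning, or row norms. Without clipping, one rounding can beat the dither scale in every block exactly when no convex combination of the block Gram matrices is diagonal. In contrast, sequential rules such as GPTQ can be limited to an $O(\log K/\sqrt K)$ fraction of the best saving on $K$ coordinates.

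Uniform offsets lie on a complexity boundary. For other smooth symmetric offset laws, a constant fraction remains attainable if biasing the scalar rounding increases its variance quadratically. If some bias decreases the variance, attaining any constant fraction is quasi-NP-hard.

## 1. Introduction

Whether a rounding decision helps depends on which products will use it. Take the row $x=(0.4,\,0.4)$ on the integer grid and the block $(1,\,1)^\top$. Round-to-nearest has product error $-0.8$, and rounding the first entry up changes this to $0.2$. The same change helps the block $(1,\,2)^\top$, whose error moves from $-1.2$ to $-0.2$. It harms the block $(1,\,-1)^\top$, whose error moves from $0$ to $1$.

Sao, Miniskar, Valero-Lara, Teranishi, and Seal [1] prove an additive rounding guarantee for one low-rank block. Their construction needs a separate rounded row for each block. They ask which joint structure allows a single row to improve on the dither scale in all blocks [1, Open Problem 8.2]. They also show, using the columns of a Hadamard matrix, that low rank in each block does not suffice.

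We answer this question under the offset law that defines the dither scale. The *saving* of a rule is the amount by which its expected squared error falls below that of round-to-nearest. The best rule solves a binary least-squares problem for every row. Even so, a convex program determines its saving within a factor $27/4$.

The proof has two steps. The upper bound replaces each binary decision by a continuous one, using a quantile coupling that applies to every rule. The algorithm moves all rounding thresholds simultaneously. This would normally create uncontrolled correlations, because each threshold depends on coordinates whose own decisions may change. We prevent them by hiding the borderline coordinates from the optimizer and showing it fresh random values in their place.

**Contributions.**

1. **One block.** For every weight block, a polynomial-time rule obtains at least $4/27$ of the optimal saving (Theorem 3.4). No sequential rule has a constant guarantee (Proposition 3.6).
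2. **Reusable rounding.** The same constant holds simultaneously for any number of blocks, with an exact criterion for a positive common saving (Theorem 4.1). For balanced blocks, removing nearly all the error is possible exactly when they have approximately low joint rank (Proposition 4.3).
3. **Complexity.** Apart from borderline cases, one scalar function of the offset law decides whether a constant guarantee is possible (Theorem 5.2).

**Organization.** Section 2 defines the model. Sections 3 and 4 treat one block and many blocks, and Section 5 treats other offset laws. Section 6 discusses earlier work, and Section 7 states the limitations.

## 2. Rounding choices under dither

### 2.1 The loss and the offsets

As in [1], scales, clipping bounds, and grids are fixed. Each of $K$ active coordinates lies a fraction $\theta_k$ of the way from its lower level to its upper level. A choice $\chi\in\{0,1\}^K$ leaves the error $e=\chi-\theta$, measured in grid steps.

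Let $V\in\mathbb R^{K\times p}$ be the weight block with each row multiplied by its step. Let $g\in\mathbb R^p$ be the fixed product error of the inactive coordinates. The loss is
$$
\mathcal L(e)=\|g+V^\top e\|_2^2=\|g\|_2^2+2h^\top e+e^\top Me,
\qquad M=VV^\top,\quad h=Vg.
$$
Write $A$ for $M$ with its diagonal set to zero, and $\mathrm{OPT}(\theta)=\min_\chi\mathcal L(\chi-\theta)$.

A *rule* chooses $\chi$ from $\theta$ and independent randomness. Unless stated otherwise, $\theta$ is uniform on $[0,1]^K$. Subtractive dither on a uniform grid produces this law for every input whose dithered active values do not clip [2]. One adds independent uniform noise one step wide, chooses adjacent levels, and subtracts the noise again.

The error of every rule has density at most one. Indeed, the cubes $\chi-[0,1]^K$ have disjoint interiors, so every Borel set $J$ satisfies
$$
\Pr(e\in J)\le\sum_\chi\Pr(\chi-\theta\in J)\le\operatorname{vol}(J).\tag{1}
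$$

Running times refer to rational blocks. Finite precision costs an additive $\eta$ in time polynomial in $\log(1/\eta)$, and we suppress this term.

### 2.2 The saving and its convex estimate

The round-to-nearest error is uniform on $Q=[-\frac12,\frac12]^K$. Its expected loss, the *dither scale*, and the optimal saving are
$$
\mathcal D=\|g\|_2^2+\tfrac1{12}\operatorname{tr}M,
\qquad
\mathrm{SAV}=\mathcal D-\mathbb E\,\mathrm{OPT}(\theta).
$$
For $u$ uniform on $Q$ and $\alpha>0$, define
$$
\Gamma_\alpha(M,h)=\mathbb E\max_{y\in\alpha Q}\bigl\{-2y^\top(Au+h)-y^\top My\bigr\},
\qquad \Gamma=\Gamma_1 .\tag{2}
$$
Since $M\succeq0$, the inner problem is a convex quadratic program and can be solved in polynomial time [3].

**Running example.** Take $g=0$ and two unit rows with inner product $1/2$. They generate the hexagonal lattice, and the nearest lattice point is always an adjacent-level choice. Here $\mathcal D=1/6$ and $\mathbb E\,\mathrm{OPT}=5/36$ [4], so $\mathrm{SAV}=1/36$. The unconstrained maximizer $y=-M^{-1}Au$ always lies in $Q$, which gives $\Gamma=\frac1{12}\operatorname{tr}(AM^{-1}A)=1/18$.

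## 3. Rounding for one block

### 3.1 An upper bound for every rule

A scalar error with density at most one is at least as spread out as a uniform variable on a unit interval. It therefore equals, in law, that uniform variable plus a bounded increasing shift.

**Lemma 3.1 (One-coordinate comparison).** *Let $f:[-1,1]\to\mathbb R$ be continuous and let $c\ge0$. For $\theta$ uniform on $[0,1]$ and $u$ uniform on $[-\frac12,\frac12]$,*
$$
\mathbb E\min\{f(-\theta),f(1-\theta)\}\ \ge\ \mathbb E\min_{|y|\le1/2}\{f(u+y)-cuy\}.
$$

*Proof.* Let $e\in\{-\theta,1-\theta\}$ attain the first minimum. By (1), its distribution function $F$ is $1$-Lipschitz, with $F(-1)=0$ and $F(1)=1$. Its quantile function $R$ satisfies $F(R(t))=t$. Hence, for $0<t<t'<1$,
$$
R(t')-R(t)\ge t'-t,\qquad t-1\le R(t)\le t.
$$
Thus $y(u)=R(u+\frac12)-u$ is nondecreasing, satisfies $|y(u)|\le\frac12$, and makes $u+y(u)$ equal to $e$ in law. Monotonicity gives $\mathbb E[uy(u)]=\mathbb E[u(y(u)-y(0))]\ge0$. Therefore
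$$
\mathbb Ef(e)\ge\mathbb E\bigl[f(u+y(u))-cu\,y(u)\bigr],
$$
and minimizing over $y$ can only lower the right side. ∎

The function $f$ is arbitrary, so it can include the optimization over all other coordinates.

**Lemma 3.2 (Convex upper bound).** *Every block satisfies $\mathrm{SAV}\le\Gamma(M,h)$.*

*Proof.* Draw $\theta$ and $u$ independently. For $0\le j\le K$, set
$$
H_j=\mathbb E\min\Bigl\{\mathcal L(e)-2\sum_{k\le j}M_{kk}u_ky_k\Bigr\},
$$
where $e_k=u_k+y_k$ with $|y_k|\le\frac12$ for $k\le j$, and $e_k\in\{-\theta_k,1-\theta_k\}$ for $k>j$.

Fix $j\ge1$ and condition on every random variable except $\theta_j$ and $u_j$. Let $f(x)$ be the minimum of $\mathcal L(e)-2\sum_{k<j}M_{kk}u_ky_k$ over the other coordinates' decisions when $e_j=x$. This function is continuous and does not depend on $\theta_j$ or $u_j$. Lemma 3.1 with $c=2M_{jj}$ gives $H_{j-1}\ge H_j$.

Consequently $\mathbb E\,\mathrm{OPT}=H_0\ge H_K$. Finally,
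$$
\mathcal L(u+y)-2\sum_kM_{kk}u_ky_k=\mathcal L(u)+2y^\top(Au+h)+y^\top My,
$$
so $H_K=\mathcal D-\Gamma(M,h)$. ∎

### 3.2 Masked rounding

Moving one threshold by a fixed amount $y$ gives the error mean $y$ and raises its second moment by $y^2$. We want these two formulas to survive when the shifts depend on the data.

Fix $\delta\in(0,1)$ and put $t=1-\delta$. Call coordinate $k$ *borderline* if $\theta_k$ lies in the band $I_\delta=[\frac{1-\delta}2,\frac{1+\delta}2]$. *Masked rounding* has three steps.

1. If $k$ is not borderline, let $z_k$ be its round-to-nearest error divided by $t$. If $k$ is borderline, draw $z_k$ independently and uniformly from $[-\frac12,\frac12]$.
2. Compute $y=y(z)\in\delta Q$ minimizing $2y^\top(t^2Az+h)+y^\top My$.
3. Set $\chi_k=1$ exactly when $\theta_k+y_k>\frac12$.

Only borderline decisions can differ from round-to-nearest. The optimizer in step 2 learns neither which coordinates are borderline nor where they lie in the band.

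**Lemma 3.3 (Masking identity).** *For any measurable map $y:Q\to\delta Q$ used in step 2, the vector $z$ is uniform on $Q$ and*
$$
\mathbb E\,\mathcal L(e)=\mathcal D+\mathbb E\bigl[2y^\top(t^2Az+h)+y^\top My\bigr].\tag{3}
$$

*Proof.* Given that $k$ is not borderline, its round-to-nearest error is uniform on $(-t/2,t/2)$. Hence $z_k$ is uniform in both cases and is independent of which case occurs.

The pairs $(\theta_k,z_k)$ are independent, so the offsets remain independent given $z$. Under this conditioning, with probability $t$ coordinate $k$ is not borderline and $e_k=tz_k$. On $I_\delta$, the conditional law of $\theta_k$ has density exactly one.

Given $z$, the shifts are constants. The errors are therefore conditionally independent, with means
$$
\mathbb E[e_k\mid z]=t^2z_k+\int_{I_\delta}\bigl(\mathbf 1\{\theta>\tfrac12-y_k\}-\theta\bigr)\,d\theta=t^2z_k+y_k .
$$
Compared with round-to-nearest, the conditional second moment increases by the oriented integral $\int_{1/2-y_k}^{1/2}(1-2\theta)\,d\theta=y_k^2$. Averaging over $z$ gives $\mathbb Ee_k^2=\frac1{12}+\mathbb Ey_k^2$. It follows that
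$$
\mathbb E\,e^\top Me=\sum_kM_{kk}\bigl(\tfrac1{12}+\mathbb Ey_k^2\bigr)+\mathbb E\,(t^2z+y)^\top A(t^2z+y).
$$
Since $\mathbb E\,z^\top Az=0$ and $\mathbb Ee=\mathbb Ey$, this is (3). ∎

The upper bound and the algorithm now involve the same program at different scales.

**Theorem 3.4 (Constant-factor saving).** *For every block, masked rounding with band width $\delta$ saves at least $(1-\delta)^4\,\Gamma_{\delta/(1-\delta)^2}(M,h)$. With $\delta=1/3$,*
$$
\tfrac4{27}\,\Gamma(M,h)\ \le\ \mathcal D-\mathbb E\,\mathcal L(e)\ \le\ \mathrm{SAV}\ \le\ \Gamma(M,h).
$$

*Proof.* Substituting $y=t^2y'$ in (3) shows that the saving equals $t^4\,\Gamma_{\delta/t^2}(M,h/t^2)$. The function $h\mapsto\Gamma_\alpha(M,h)$ is convex. It is also even, by the change of variables $(u,y)\mapsto(-u,-y)$. Replacing $h/t^2$ by $h$ therefore cannot increase it, which proves the first claim.

For $\alpha\le1$, replacing $y$ by $\alpha y$ in (2) shows that $\Gamma_\alpha\ge\alpha\Gamma$. At $\delta=1/3$ we have $t^4=16/81$ and $\delta/t^2=3/4$, whose product is $4/27$. Lemma 3.2 gives the last inequality. ∎

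The guarantee improves when small shifts suffice. Suppose $h=0$, $M\succ0$, and every row of $M^{-1}A$ has $\ell_1$ norm at most $\delta$. Then $\Gamma_\alpha=\frac1{12}\operatorname{tr}(AM^{-1}A)$ for all $\alpha\ge\delta$, and the rule saves at least $(1-\delta)^4\Gamma$. Letting the inner product in the running example tend to zero shows that the constant one in Lemma 3.2 is sharp.

The theorem also applies to static weight rounding, column by column, with the step-weighted input second moment as $M$ [1, Theorem 4.1].

**Remark 3.5 (Nearly uniform offsets).** Suppose the undithered offsets $\theta_k'$ are independent, have mean $\frac12$, and can be coupled to uniform variables with $\mathbb E(\theta_k'-\theta_k)^2\le\varepsilon^2$. The coupling transfers rules in both directions. The two product errors differ by $V^\top(\theta-\theta')$, whose mean square is at most $12\varepsilon^2\mathcal D$. By the triangle inequality in $L^2$, Theorem 3.4 holds for $\theta'$ up to an additive $O(\varepsilon\mathcal D)$.

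### 3.3 Comparison with sequential rounding

Call a rule *sequential* if, in some order fixed in advance, $\chi_k$ depends only on $\theta_1,\dots,\theta_k$ and independent randomness. GPTQ [5] on a fixed grid is sequential for any damping and any Hessian-based order. On a block of rank $K$ with $g=0$, so is the construction of [1].

**Proposition 3.6 (Sequential rules can miss almost all the saving).** *Let $g=0$ and $M=I-\mathbf 1\mathbf 1^\top/(K+1)$. Every sequential rule saves at most $\frac1{12}\ln(K+1)$, whereas masked rounding saves $\Omega(\sqrt K)$.*

*Proof.* Factor $M=T^\top\operatorname{diag}(\pi)T$ with $T$ unit lower triangular, so that
$$
e^\top Me=\sum_k\pi_k\Bigl(e_k+\sum_{j<k}T_{kj}e_j\Bigr)^2 .
$$
Given the earlier offsets and the rule's randomness, $e_k$ has density at most one. Each square therefore has mean at least $1/12$. The principal minors of order $j$ equal $1-j/(K+1)$, so the $\pi_k$ are the numbers $1-1/i$ for $2\le i\le K+1$. Their sum is at least $K-\ln(K+1)$, while $\operatorname{tr}M\le K$.

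For the second claim, take $y=\frac12\operatorname{sgn}(\mathbf 1^\top u)\mathbf 1$ in (2). This gives
$$
\Gamma\ge\frac{K-1}{K+1}\,\mathbb E|\mathbf 1^\top u|-\frac14=\Omega(\sqrt K),
$$
and Theorem 3.4 applies. ∎

## 4. Reusable rounding

### 4.1 The joint criterion

Now one rounded row must serve blocks $(V_b,g_b)$ for $b=1,\dots,B$. Discard identically zero losses and divide each remaining loss by its dither scale, so that $\mathcal D_b=1$. The best common relative saving is
$$
s^\star=\sup_{\text{rules}}\ \min_b\bigl(1-\mathbb E\,\mathcal L_b(e)\bigr).
$$
For a probability vector $\lambda$, put $M_\lambda=\sum_b\lambda_bM_b$ and $h_\lambda=\sum_b\lambda_bh_b$. Define
$$
\Gamma^\star=\min_\lambda\Gamma(M_\lambda,h_\lambda).
$$
The function being minimized is continuous and convex, since it is an expected maximum of uniformly bounded linear functions of $\lambda$.

**Theorem 4.1 (Reusable rounding).** *Every family of blocks satisfies*
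$$
\tfrac4{27}\,\Gamma^\star\le s^\star\le\Gamma^\star .
$$
*In particular, $s^\star=0$ if and only if some probability vector $\lambda$ has $M_\lambda$ diagonal and $h_\lambda=0$.*

*For $\varepsilon,\beta\in(0,1)$, preprocessing in time polynomial in the input size, $1/\varepsilon$, and $\log(1/\beta)$ produces a rule that solves one convex quadratic program per row. With probability at least $1-\beta$ over the preprocessing, this rule saves at least $\frac4{27}\Gamma^\star-\varepsilon$ in every block.*

*Proof.* The mixture $\sum_b\lambda_b\mathcal L_b$ is the loss of one concatenated block with dither scale one. A rule's smallest saving is at most its $\lambda$-average saving. Lemma 3.2 therefore gives $s^\star\le\Gamma^\star$.

For the lower bound, Cauchy–Schwarz shows that every loss lies in $[0,L]$ with $L=1+12K$. Run $N$ rounds. In round $i$, draw fresh offsets, apply masked rounding with $\delta=1/3$ to a mixture $\lambda^i$, and record the vector $\ell^i\in[0,L]^B$ of block losses. Choose $\lambda^i$ by exponential weights, favoring blocks with large past loss. The regret bound [6, Theorem 2.2] states that
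$$
\max_b\sum_i\ell^i_b\le\sum_i\langle\lambda^i,\ell^i\rangle+L\sqrt{(N/2)\ln B}.
$$

Let $\bar\ell^i$ be the conditional mean of $\ell^i$ given the earlier rounds. Theorem 3.4 gives $\langle\lambda^i,\bar\ell^i\rangle\le1-\frac4{27}\Gamma^\star$. Put $\Delta=L\sqrt{(N/2)\ln((B+1)/\beta)}$. Apply the Azuma–Hoeffding inequality to each block and to the weighted sum. With probability at least $1-\beta$, every $b$ satisfies
$$
\sum_i\bar\ell^i_b\ \le\ \sum_i\ell^i_b+\Delta\ \le\ \sum_i\langle\lambda^i,\ell^i\rangle+2\Delta\ \le\ N\bigl(1-\tfrac4{27}\Gamma^\star\bigr)+3\Delta.\tag{4}
$$
Choose $N=O(K^2\varepsilon^{-2}\ln(2B/\beta))$ so that $3\Delta\le\varepsilon N$. The final rule draws $i$ uniformly and uses the mixture $\lambda^i$. Its expected loss in block $b$ is $N^{-1}\sum_i\bar\ell^i_b$. This proves the algorithmic claim, and letting $\varepsilon\to0$ proves the lower bound.

Finally, $\Gamma(M,h)=0$ when $A=0$ and $h=0$. Otherwise $Au+h\ne0$ with positive probability, and a small multiple of $-(Au+h)$ has positive value in (2). The minimum defining $\Gamma^\star$ is attained, so the criterion follows. ∎

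The Gram matrices of the Hadamard columns in [1] average to the identity. Without clipping offsets, Theorem 4.1 shows that such a diagonal average is the only obstruction.

The rounds can also be run directly on $N$ independently dithered rows of a tile with common $V_b$ and $g_b$. The last two inequalities in (4) then bound the realized squared Frobenius error in all blocks at once.

**Remark 4.2 (All directions at once).** If any rule has second moment $\Sigma$, then for every $\varepsilon>0$ some mixture of masked rules satisfies
$$
\mathbb E\,ee^\top\preceq\tfrac{23}{27}\cdot\tfrac1{12}I+\tfrac4{27}\Sigma+\varepsilon I .
$$
Otherwise a separating hyperplane would give a nonzero $M\succeq0$ that violates Theorem 3.4.

### 4.2 Large savings and joint rank

A constant-factor estimate of $s^\star$ does not distinguish removing half the error from removing nearly all of it. For balanced blocks, the second case has a simpler description.

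Assume $g_b=0$. Let $R_b$ be the largest row norm of $V_b$, and let $K_{\mathrm{eff}}=\min_b\|V_b\|_F^2/R_b^2$. Say that the blocks have *joint rank $r$ up to $\varepsilon$* if one orthogonal projection $P$ of rank at most $r$ satisfies $\|(I-P)V_b\|_F^2\le\varepsilon\|V_b\|_F^2$ for all $b$.

**Proposition 4.3 (Large common savings).**

*(a) If a rule has $\mathbb E\,\mathcal L_b\le\rho$ for all $b$, where $0<\rho<1$, then the blocks have joint rank $7K/\ln(1/\rho)$ up to $\sqrt\rho/12$.*

*(b) If the blocks have joint rank $r\ge1$ up to $\varepsilon>0$, then for every fixed $\theta$ a randomized polynomial-time rule has*
$$
\mathbb E\,\mathcal L_b=O\Bigl(r/K_{\mathrm{eff}}+\sqrt{\varepsilon K/K_{\mathrm{eff}}}\Bigr)\quad\text{for all }b.
$$

*Proof.* (a) Let $\Sigma=\mathbb E\,ee^\top$. By (1), the differential entropy of $e$ is nonnegative. The Gaussian maximum-entropy bound then gives $\ln\det\Sigma\ge-K(1+\ln2\pi)$.

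Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $\sqrt\rho$, and let $r$ be its rank. Using $\operatorname{tr}\Sigma\le K$ and $\ln x\le x/2$, we get $\ln\det\Sigma\le-\frac r2\ln(1/\rho)+\frac K2$. Hence $r\le7K/\ln(1/\rho)$. Since $\sqrt\rho\,(I-P)\preceq\Sigma$,
$$
\sqrt\rho\,\|(I-P)V_b\|_F^2\le\mathbb E\,\mathcal L_b\le\rho\,\|V_b\|_F^2/12 .
$$

(b) For $\tau>0$, write $S=\tau(I-P)+D$ and maximize $\ln\det S-\operatorname{tr}D$ over diagonal $D\succeq0$. A maximizer exists and has $S\succ0$. Optimality gives $(S^{-1})_{kk}\le1$, with equality when $D_{kk}>0$.

From $D\preceq S$ we get $D_{kk}(S^{-1})_{kk}\le1$, so $D\preceq I$. Thus $S\preceq\tau(I-P)+I$, and
$$
\operatorname{tr}D=\operatorname{tr}(DS^{-1})=K-\tau\operatorname{tr}\bigl((I-P)S^{-1}\bigr)\le r+K/\tau .
$$
Choosing $\tau=\sqrt{K/(\varepsilon K_{\mathrm{eff}})}$ gives
$$
\frac{\operatorname{tr}(M_bS)}{\|V_b\|_F^2}\le\tau\varepsilon+\frac{r+K/\tau}{K_{\mathrm{eff}}}=\frac r{K_{\mathrm{eff}}}+2\sqrt{\frac{\varepsilon K}{K_{\mathrm{eff}}}} .
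$$
The constraints $(S^{-1})_{kk}\le1$ are semidefinite, so a matrix meeting this bound within a factor two can be found in polynomial time.

The columns of $S^{-1/2}$ have norm at most one. For such vectors $a_k$ and any start $x^0\in[-1,1]^K$, the Gram–Schmidt walk returns signs $x$ for which $\sum_k(x_k-x_k^0)a_k$ is $\sqrt{40}$-sub-Gaussian [7, Theorem 1.4]. Take $x^0=2\theta-\mathbf 1$ and $e=(x-x^0)/2$. Then $\mathbb E\,ee^\top\preceq10S$, which proves the claim. ∎

When $K_{\mathrm{eff}}=\Omega(K)$, the two parts combine. If any rule reaches error ratio $\rho$ under dither, a polynomial-time rule reaches $O(1/\ln(1/\rho))$ for every fixed offset vector.

## 5. Complexity under other offset laws

With uniform offsets, moving a threshold changes the mean of the error and leaves its variance unchanged. For other laws the variance changes too, and the sign of this change governs the complexity.

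### 5.1 The variance cost of bias

Take $g=0$ and $\theta_k=\frac12+q(u_k)$, with $u$ uniform on $Q$. Here $q:[-\frac12,\frac12]\to[-\frac12,\frac12]$ is a fixed odd $C^2$ function with $q'>0$, computable in polynomial time. Let $\sigma^2$ be the scalar mean squared error of round-to-nearest, and put $\mathrm{SAV}_q=\sigma^2\operatorname{tr}M-\mathbb E\,\mathrm{OPT}$. Define
$$
\varphi(m)=2\int_0^mq(s)\,ds,\qquad\kappa(m)=\varphi(m)-m^2,\qquad |m|\le\tfrac12 .
$$

A scalar error satisfies $e^2=\theta^2-2\chi q(u)$, and it has mean $m$ exactly when $\Pr(\chi=1)=\frac12+m$. Among rules with that mean, $\chi=\mathbf 1\{u+m>0\}$ has the least second moment, namely $\sigma^2+\varphi(m)$. The least variance at bias $m$ is therefore $\sigma^2+\kappa(m)$. Uniform offsets have $\kappa\equiv0$. Put
$$
\Phi(y)=y^\top Ay+\sum_kM_{kk}\varphi(y_k)=y^\top My+\sum_kM_{kk}\kappa(y_k).
$$

**Lemma 5.1 (General comparison).** *For $z$ uniform on $\{-1,1\}^K$,*
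$$
\max_{y\in Q}\{-\Phi(y)\}\ \le\ \mathrm{SAV}_q\ \le\ \mathbb E\max_{y\in Q}\{-3y^\top Az-\Phi(y)\}.
$$

*Proof.* The fixed thresholds $\chi_k=\mathbf 1\{u_k+y_k>0\}$ save exactly $-\Phi(y)$, which gives the first inequality.

For the second, write the loss as $\sum_kM_{kk}c_k+x^\top Ax$ with $(c_k,x_k)=(e_k^2,e_k)$. One coordinate at a time, replace the two available pairs by the family
$$
(c_k,x_k)=\bigl(\sigma^2+\varphi(y_k),\ y_k+\tfrac32z_k\bigr),\qquad|y_k|\le\tfrac12 .
$$
Condition on the randomness in the other coordinates and minimize over their decisions. The result is $M_{kk}c_k+f(x_k)$. Since $A_{kk}=0$, the function $f$ is a minimum of affine functions and is therefore concave.

Let the optimal choice $e_k$ have conditional mean $m$. Then $\mathbb Ee_k^2\ge\sigma^2+\varphi(m)$. Also $|e_k-m|\le\frac32$, so concavity gives $\mathbb Ef(e_k)\ge\mathbb Ef(m+\frac32z_k)$. The choice $y_k=m$ shows that the replacement does not increase the expected minimum.

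After all replacements, the objective is $\sigma^2\operatorname{tr}M+\Phi(y)+3y^\top Az+\frac94z^\top Az$. Its last term is independent of $y$ and has mean zero. ∎

### 5.2 The two sides of the boundary

For a symmetric $n\times n$ matrix $C$ with zero diagonal, let $\mathrm{QP}(C)=\max_{x\in\{\pm1\}^n}x^\top Cx$. Arora, Berger, Hazan, Kindler, and Safra [8] prove that, for some $\gamma_0>0$, approximating $\mathrm{QP}(C)$ within $(\log n)^{\gamma_0}$ is *quasi-NP-hard*. This means that a polynomial-time approximation would place NP in quasi-polynomial time.

**Theorem 5.2 (Complexity boundary).**

*(a) Suppose $\kappa(m)\ge c_1m^2$ for some $c_1>0$ and all $m$. Then a polynomial-time rule saves at least $c_q\,\mathrm{SAV}_q$ on every block, where $c_q>0$ depends only on $q$.*

*(b) Suppose $\kappa(m)<0$ for some $m$. Then, for some $\gamma>0$, approximating $\mathrm{SAV}_q$ within $(\log K)^\gamma$ is quasi-NP-hard. No polynomial-time rule always saves a $(\log K)^{-\gamma}$ fraction of $\mathrm{SAV}_q$ unless NP has randomized quasi-polynomial-time algorithms.*

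*Proof of (a).* Use the band $|u_k|\le\frac14$. Let $z_k=\operatorname{sgn}u_k$ outside the band, and let $z_k$ be a fresh uniform sign inside it. For a map $y(z)\in\frac12Q$, set $\chi_k=\mathbf 1\{u_k+y_k>0\}$.

As in Lemma 3.3, the errors are independent given $z$, and $u_k$ has conditional density one on the band. Hence
$$
\mathbb E[e_k\mid z]=az_k+y_k,\qquad \mathbb Ee_k^2=\sigma^2+\mathbb E\varphi(y_k),
$$
where $a=2\int_{1/4}^{1/2}(\frac12-q(s))\,ds\in(0,\frac14]$. The saving is $\mathbb E[-2a\,y^\top Az-\Phi(y)]$.

Choose $c_2\ge c_1$ with $\kappa(m)\le c_2m^2$. The convex form $\Psi(y)=y^\top My+c_2\sum_kM_{kk}y_k^2$ satisfies $\Phi\le\Psi\le(c_2/c_1)\Phi$. Let the rule maximize $-2a\,y^\top Az-\Psi(y)$ over $\frac12Q$. With $s=2ac_1/(3c_2)\le\frac12$, every $y\in Q$ satisfies
$$
-2a(sy)^\top Az-\Psi(sy)\ge\tfrac{2as}3\bigl(-3y^\top Az-\Phi(y)\bigr).
$$
Lemma 5.1 now gives $c_q=2as/3$. ∎

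*Proof of (b).* The function $\varphi(m)/m^2=2\int_0^1\!\int_0^1s\,q'(stm)\,dt\,ds$ is even, positive, and Lipschitz. Its infimum $w_0$ is less than one. Given a large $n$, a search over multiples of $n^{-3}$ finds rationals $m_0\in[n^{-3},\frac12]$ and $w\in[0,w_0]$ with
$$
\varphi(m_0)\le\bigl(w+O(n^{-3})\bigr)m_0^2 .
$$

Fix a rational $c_0\in(0,1-w_0]$. Scale a nonzero instance $C$ so that its largest entry in absolute value is $c_0/n$. Then $\|C\|\le c_0$. Fixing two signs and randomizing the others shows that $\mathrm{QP}(C)\ge2c_0/n$.

Use $2n$ groups of $N=n^{26}$ coordinates each. Let $\mu,\nu\in\mathbb R^n$ be the means of $e$ on the first $n$ and last $n$ groups. Let $G$ be the union of the first $n$ groups. Define
$$
e^\top Me=\sum_{k\in G}e_k^2-N\mu^\top(wI+C)\mu+Nn^3\|\mu-2m_0\nu\|_2^2 .
$$
This form is positive semidefinite because $wI+C\preceq I$ and $N\|\mu\|_2^2\le\sum_{k\in G}e_k^2$. A rational factor $V$ can be found in polynomial time. Take an $LDL^\top$ factorization, write each pivot $i/j$ as $ij/j^2$, and use the binary expansion of $ij$ to express it as a sum of squares.

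The entries of $M$ differ by $O(n^3/N)$ from those of the coordinate projection onto $G$. With $\mu,\nu$ now denoting the group means of $y\in Q$,
$$
\Phi(y)=\sum_{k\in G}\varphi(y_k)-N\mu^\top(wI+C)\mu+Nn^3\|\mu-2m_0\nu\|_2^2+O(n^4).
$$
Moreover, $\mathbb E\|Az\|_1=O(K^{3/2}n^3/N)=O(n^{17.5})$. Both of these error terms are $O(Nm_0^2n^{-2})$, since $Nm_0^2n^{-2}\ge n^{18}$.

For an upper bound, note that $\sum_{k\in G}\varphi(y_k)\ge Nw\|\mu\|_2^2$. Put $x=2\nu\in[-1,1]^n$ and $d=\mu-m_0x$. Multilinearity gives $x^\top Cx\le\mathrm{QP}(C)$, so
$$
\mu^\top C\mu-n^3\|d\|_2^2\le m_0^2\,\mathrm{QP}(C)+2m_0\sqrt n\,\|d\|_2-(n^3-1)\|d\|_2^2\le m_0^2\bigl(\mathrm{QP}(C)+O(n^{-2})\bigr).
$$
For a lower bound, take optimal signs $x$. Set $y=m_0x_i$ on group $i$ and $y=x_i/2$ on group $n+i$. Then $-\Phi(y)\ge Nm_0^2(\mathrm{QP}(C)-O(n^{-2}))$. Lemma 5.1 yields
$$
\mathrm{SAV}_q=Nm_0^2\,\mathrm{QP}(C)\,\bigl(1+O(1/n)\bigr).
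$$

Since $K=2n^{27}$, the first claim holds for any $\gamma<\gamma_0$. All losses are polynomially bounded and $\mathrm{SAV}_q\ge1$ for large $n$. The saving of a rule with the stated guarantee could therefore be estimated within a factor two by sampling, which proves the second claim. ∎

Offsets uniform on a centered window of rational width $w<1$ have $\kappa(m)=(w-1)m^2$. Thus the constant-factor guarantee of Theorem 3.4 has no polynomial-time analogue for any such narrower window, under the stated complexity assumption. Offset laws concentrated toward the grid levels, with $q$ strictly concave on $[0,\frac12]$ and $q(\frac12)=\frac12$, fall under part (a).

## 6. Related work

**Product-aware rounding.** The feasible set, dither scale, effective row count, and reuse question come from [1]. Its deterministic guarantee adds $rR^2/4$ to the optimum for a block of rank $r$ and largest row norm $R$. That term is below the dither scale only when $K_{\mathrm{eff}}>3r$. Theorem 3.4 applies at every rank, but it averages over offsets.

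**Sequential quantizers.** GPTQ [5] is a form of Babai's nearest-plane algorithm [9, 10]. Chee et al. [11] prove that it is optimal within a class of linear-feedback rules. The first half of Proposition 3.6 uses the same triangular factorization.

Ordentlich and Polyanskiy [12] analyze sequential rounding at high rate. When the steps can be adapted to the Hessian, it comes within a factor $2\pi\mathrm e/12$ of the volume lower bound. That bound does not determine the saving on a given grid. It vanishes for singular $M$, and it leaves a constant fraction of the dither scale undecided even for $M=I$.

**Lattice quantization.** Combining dither with coordinated decisions is classical [13]. Agrell and Allen [14] show that small off-diagonal perturbations improve product lattices, a local qualitative counterpart of Theorem 3.4. The matrix in Proposition 3.6 is a Gram matrix of $A_K^*$, whose second moment Conway and Sloane computed [4].

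**Approximating a gain.** Measuring an algorithm by its gain over a baseline follows Håstad and Venkatesh [15]. When all offsets equal $\frac12$, our saving is the quadratic program for which Charikar and Wirth [16] give a logarithmic approximation and [8] proves hardness. We know of no earlier constant-factor guarantee for arbitrary Gram matrices with uniform offsets.

**Techniques.** The replacement argument follows the pattern of the Ledoux–Talagrand contraction principle [17]. Masking splits a common component off a family of conditional laws, as in Nummelin's coupling construction [18]. Passing from mixtures to simultaneous guarantees is the method of Freund and Schapire [19]. Proposition 4.3(b) follows the factorization approach of Dadush, Nikolov, Talwar, and Tomczak-Jaegermann [20].

## 7. Limitations and open problems

**What is approximated.** The factor $4/27$ applies to the expected saving. It gives no multiplicative bound on the remaining error, and it does not promise that one realized row improves in every block. Proposition 4.3 covers fixed offsets only when the error can be made small.

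**Rounding cost.** Solving a quadratic program generally costs more than the row–block product. The cost is now paid once per row for all blocks, but we claim no throughput gain and report no experiments.

**Open Problem 7.1 (The best constant).** What is the largest fraction of the optimal saving that a polynomial-time rule can guarantee under uniform offsets?

**Open Problem 7.2 (Borderline laws).** Classify the offset laws for which $\kappa$ is nonnegative and not identically zero, but has no positive quadratic lower bound.

## 8. Conclusion

Under dither, a convex program determines the benefit of coordinated up/down rounding within an absolute constant, and masked rounding attains that estimate. Sharing the row costs nothing further in the approximation factor. The available common saving is governed by the least favorable mixture of the blocks. Without clipping, it vanishes exactly when some mixture has a diagonal Gram matrix.
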